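# Sharp sparse noise thresholds for constrained recovery of generic low-tubal-rank tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained tubal rank and sparsity model (CTSD) splits a hyperspectral image into a tensor of tubal rank at most $r$ and a bounded sparse tensor. We determine how much sparse noise any method can remove when the clean tensor is generic of tubal rank $r$. Let the size be $n\times n\times n_3$, and let $\varrho=r/n$. (1) For $r\le n-2$, every pattern of $q$ errors can be corrected if and only if $2q\le(n-r)n_3$. (2) If an adversary corrupts at most a fraction $\alpha$ of each horizontal and lateral slice, the threshold for unique recovery is $\min\{(1-\varrho)/4,(1-\varrho)^2/2\}$, to within $1/n$, for all $r<n$ and all $n_3$. It doubles when the additive noise is fixed before the clean tensor is chosen. (3) Given the true number of errors and a valid amplitude bound, the global minimizers of CTSD recover the clean tensor for $\varrho<2/3$ and $\alpha<(1-3\varrho/2)^2/4$. Thus, for $r=o(n)$, the model tolerates asymptotically one quarter of adversarial errors per slice, and no method tolerates more. The results concern identifiability and do not provide a fast algorithm.

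**Keywords:** Tensor tubal rank; Sparse noise; Identifiability; Lower bounds; Hyperspectral images

## 1. Introduction

A hyperspectral image (HSI) degraded by mixed noise is commonly written as
$$\mathcal X=\mathcal L+\mathcal S+\mathcal N\in\mathbb R^{n_1\times n_2\times n_3},$$
where $\mathcal L$ is the clean image, $\mathcal S$ collects impulses, stripes and dead lines, and $\mathcal N$ is small dense noise. The tubal rank, which comes from the tensor-tensor product [2], is a standard prior for $\mathcal L$.

Recovery guarantees for this prior mainly concern convex relaxations. Lu et al. [3] proved exact recovery of incoherent tensors from a small constant fraction of randomly located errors. Shen et al. [4] gave deterministic conditions based on incoherence and the number of errors per slice. For matrices with incoherence $\mu$, the standard deterministic guarantees allow a fraction of order $1/(\mu r)$ in each row and column [5,6]. These conditions are sufficient for particular methods. They do not locate the point at which a typical tensor can no longer be recovered.

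For generic matrices, uniqueness has been studied through rigidity theory and algebraic geometry [7,8]. The closest result that we know is due to Garamvölgyi et al. [9]. They showed that a generic rank-$r$ matrix is determined by any set of entries whose bipartite graph is $\kappa_r$-connected, where $\kappa_r=O(r^3)$. This implies the error threshold $1/4$ for matrices with $r=o(n^{1/3})$. For bar-and-joint rigidity, Krivelevich et al. [10] conjectured a minimum degree threshold with two regimes, one governed by connectivity and one by counting. The threshold below has the same form.

### 1.1. Problems and motivations

Zhao et al. [1] studied the CTSD model
$$\min_{\mathcal L\in\mathcal C,\ \mathcal S\in\mathcal D}\|\mathcal X-\mathcal L-\mathcal S\|_F^2,\tag{1}$$
where
$$\mathcal C=\{\mathcal L:\operatorname{rank}_t(\mathcal L)\le r\},\qquad \mathcal D=\{\mathcal S:\|\mathcal S\|_0\le q,\ \|\mathcal S\|_\infty\le c\}.$$
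They proved that proximal alternating minimization converges to a critical point. They reported good denoising with 10% to 30% impulse noise, and attributed the gain over convex methods to using the tubal rank and the $l_0$ norm directly. We ask how far this gain can go. There are two difficulties.

(1) *Tensor aspect.* The rank is constrained in the Fourier domain, while the noise is sparse in the original domain. One error per tube, a fraction of only $1/n_3$, changes every entry of every Fourier slice. Matrix results therefore cannot be applied slice by slice.

(2) *Rank aspect.* Even for $n_3=1$, the results cited above do not give the threshold when $r$ is proportional to $n$.

### 1.2. Contributions

All results concern a generic clean tensor of tubal rank $r$.

- For $r\le\min(n_1,n_2)-2$, we find the exact number of arbitrarily placed errors that can be corrected (Theorem 1).
- For $n_1=n_2=n$, we find the correctable fraction of errors per slice to within $1/n$, for every rank and tube length (Theorem 2). The examples beyond the threshold have arbitrarily small amplitudes, so the $l_\infty$ constraint cannot exclude them.
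- For $n_1=n_2=n$ and $r=o(n)$, we show that (1) with $q=\|\mathcal S\|_0$ and $c\ge\|\mathcal S\|_\infty$ asymptotically attains the adversarial threshold and is stable under dense noise (Theorem 3).

The proofs count dimensions of incidence sets, an idea familiar from low-rank recovery [11]. We bound these dimensions by combining the Vandermonde argument of Donoho and Stark [12] with the diagrams of matrix Schubert varieties [13]. We then average over random orders of the rows and columns. Random vertex orders were used in rigidity theory by Villányi [14].

### 1.3. Paper organization

Section 2 fixes the notation. Section 3 proves the three theorems. Section 4 discusses rectangular images and the data sizes of [1]. Section 5 concludes.

## 2. Notations and preliminaries

Let $n=\min(n_1,n_2)$ and $1\le r<n$. We put
$$k_1=n_1-r,\qquad k_2=n_2-r,\qquad k=n-r,\qquad \varrho=r/n,$$
and $x_+=\max(x,0)$. The frontal slices of $\mathcal X$ after the discrete Fourier transform of its tubes are $\bar X^{(\omega)}$, $\omega\in\mathbb Z_{n_3}$. The product $*$ acts as matrix multiplication on these slices, and $\operatorname{rank}_t(\mathcal X)=\max_\omega\operatorname{rank}\bar X^{(\omega)}$. The horizontal and lateral slices are $\mathcal X(i,:,:)$ and $\mathcal X(:,j,:)$.

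Let $\mathbb V$ be the set of complex tensors of tubal rank at most $r$. It is a product of $n_3$ determinantal varieties, so it is irreducible of dimension $(n_1n_2-k_1k_2)n_3$. Its real points form $\mathcal C$. We use the fiber dimension theorem for complex constructible sets. If all nonempty fibers of a polynomial map have dimension at most (at least) $d$, then the dimension of the domain is at most (at least) $d$ plus that of the image.

**Definition 1 (Generic tensor).** A statement holds for generic $\mathcal L\in\mathcal C$ if it holds outside a proper subvariety of $\mathbb V$.

Such a statement holds for $\mathcal L=\mathcal A*\mathcal B$ for almost all $\mathcal A\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal B\in\mathbb R^{r\times n_2\times n_3}$. We always assume that all $r\times r$ minors of the $\bar L^{(\omega)}$ are nonzero. Restriction to a subtensor $\mathcal L(I,J,:)$ with $|I|,|J|\ge r$ maps $\mathbb V$ onto the corresponding smaller variety. Hence we may also assume that all these subtensors are generic.

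**Definition 2 (Weights and sparsity).** The weight matrix of a tensor $\mathcal S$ has entries $w_{ij}=\|\mathcal S(i,j,:)\|_0/n_3\in[0,1]$. We write $w(H)=\sum_{(i,j)\in H}w_{ij}$. The tensor is *$\alpha$-sparse* if at most a fraction $\alpha$ of the entries of each horizontal and each lateral slice are nonzero.

**Definition 3 (Identifiability).** Let $\mathcal L\in\mathcal C$ and let $\mathcal S$ be $\alpha$-sparse. The pair is *$\alpha$-identifiable* if $\mathcal L+\mathcal S$ has no other decomposition of this kind.

**Definition 4 (Hook set).** Order the rows and the columns of a matrix $M$. Let $I_i$ be the set of rows before $i$, and $J_j$ the set of columns before $j$. The hook set for these orders is
$$H=\big\{(i,j):\operatorname{rank}M[I_i\cup\{i\},J_j\cup\{j\}]>\operatorname{rank}M[I_i,J_j]\big\}.$$

This is the complement of the diagram used in [13], and it is empty for $M=0$. If $(i,j)\notin H$ and $M[I,J]$ is a largest invertible submatrix of $M[I_i,J_j]$, then
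$$M_{ij}=M[i,J]\,M[I,J]^{-1}M[I,j].\tag{2}$$
The right side is zero when $I$ and $J$ are empty.

**Lemma 1.** *Near a generic $\mathcal L$, the set $\mathcal C$ is a smooth manifold of dimension $(n_1n_2-k_1k_2)n_3$. Suppose that a nonzero tangent vector at $\mathcal L$ is supported in a set $E$ of positions. Then there are tensors $\mathcal L'\in\mathcal C\setminus\{\mathcal L\}$ arbitrarily close to $\mathcal L$ that agree with it outside $E$.*

**Proof.** The point $\mathcal L$ is a real smooth point of $\mathbb V$, which is invariant under conjugation. This gives the first claim, and the complex tangent space is the complexification of the real one. For each $E$, the differential of the projection onto the entries outside $E$ has constant rank on a nonempty Zariski open subset of $\mathbb V$. By the constant rank theorem, the real fiber through a generic $\mathcal L$ is locally a manifold whose tangent space is the kernel of this differential. The kernel is nonzero by assumption. $\square$

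## 3. Recovery thresholds and their analysis

### 3.1. Arbitrarily placed errors and the exact budget

**Theorem 1.** *Let $k\ge2$. For generic $\mathcal L\in\mathcal C$,*
$$\min_{\mathcal L'\in\mathcal C\setminus\{\mathcal L\}}\|\mathcal L-\mathcal L'\|_0=kn_3+1.\tag{3}$$
*Consequently, for any $c>0$, the pair $(\mathcal L,\mathcal S)$ is the unique minimizer of (1) with $\mathcal X=\mathcal L+\mathcal S$ for every $\mathcal S\in\mathcal D$ if and only if $2q\le kn_3$.*

The proof uses two lemmas and a proposition, which also underlie the other theorems. For an integer $s\ge0$, define
$$h(s)=\min\{k_1a+(k_2-a)b:\ a,b\in\mathbb Z_{\ge0},\ a+b=s,\ a\le k_2\}.$$
Then $h(0)=0$ and $h(1)=k$. Considering $a=0$, $a=1$ and $a\ge2$ separately gives
$$h(s)>k\qquad\text{if } s\ge2\text{ and }k\ge2.\tag{4}$$
For $n_1=n_2$, the expression being minimized is $k^2-(k-a)(k-b)$, with $k-a\ge0$. Hence
$$h(s)\ge k^2-(k-s/2)_+^2\ge s(k-s/4)\qquad\text{if }n_1=n_2.\tag{5}$$

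**Lemma 2.** *Let $M\in\mathbb C^{n_1\times n_2}$ have rank $s$. The matrices $L$ with $\operatorname{rank}L=r$ and $\operatorname{rank}(L-M)\le r$ form a set of dimension at most $n_1n_2-k_1k_2-h(s)$.*

**Proof.** Put $K=\ker L$ and $K_0=K\cap\ker M$. Write $\dim K_0=k_2-a$ and $b=s-a$, so that $0\le a\le\min(k_2,s)$. Choose a subspace $K'$ of dimension $k_2$ with $K_0\subset K'\subset\ker(L-M)$. Every vector of $K\cap K'$ is annihilated by $M$. Thus $K\cap K'=K_0$ and $\dim(K+K')=k_2+a$.

Fix $a$. The subspace $K_0\subset\ker M$ ranges over a Grassmannian of dimension $(k_2-a)(r-b)$. Given $K_0$, each of $K$ and $K'$ ranges over a set of dimension at most $ar$. The conditions $L|_K=0$ and $L|_{K'}=M|_{K'}$ leave $n_1(r-a)$ parameters for $L$. The total is
$$(k_2-a)(r-b)+2ar+n_1(r-a)=n_1n_2-k_1k_2-\big[k_1a+(k_2-a)b\big].$$
Maximizing over $a$ proves the lemma. $\square$

Fix a tensor $\mathcal Z$. Two complex tensors $\mathcal G$ and $\mathcal G'$ have the same *type* if:

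- $\mathcal G+\mathcal Z$ and $\mathcal G'+\mathcal Z$ have the same support;
- corresponding submatrices of their Fourier slices have equal ranks.

There are finitely many types, and each is a constructible set. The hook sets of $\bar G^{(\omega)}$ depend only on the type of $\mathcal G$.

**Lemma 3.** *Let $Y$ be the type of a tensor $\mathcal G$ of any size, and let $w$ be the weight matrix of $\mathcal G+\mathcal Z$. For each $\omega$, let $H_\omega$ be any hook set of $\bar G^{(\omega)}$. Then*
$$\dim Y\le\sum_\omega w(H_\omega).$$

**Proof.** Put $m_{ij}=n_3w_{ij}$ and fix $\omega_0\in\mathbb Z_{n_3}$. For $t=0,\dots,n_3-1$, record the entry $(i,j)$ of the Fourier slice $\omega_0+t$ if and only if
$$(i,j)\in H_{\omega_0+t}\quad\text{and}\quad t<m_{ij}.$$

We claim that this record is injective on $Y$. Take two members of $Y$ with the same record. Go through the slices in increasing order of $t$. Within each slice, go through the entries lexicographically, in the orders that define its hook set. Suppose that all earlier entries agree.

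- If the current entry is outside the hook set, it agrees by (2).
- If $t\ge m_{ij}$, the difference of the two tubes is supported on at most $m_{ij}$ positions and has $m_{ij}$ consecutive zero Fourier coefficients. The associated Vandermonde matrix is invertible, so the tubes agree.
- Otherwise the entry is recorded.

This proves the claim, so $\dim Y$ is at most the number of recorded entries. Now average over $\omega_0$. A position $(i,j)\in H_\omega$ is recorded for exactly $m_{ij}$ of the $n_3$ choices. The average number of recorded entries is therefore $\sum_\omega w(H_\omega)$. $\square$

**Proposition 1.** *Fix $\mathcal Z$. The following holds for generic $\mathcal L$ and every $\mathcal L'\in\mathcal C\setminus\{\mathcal L\}$. Put $\mathcal G=\mathcal L-\mathcal L'$ and $s_\omega=\operatorname{rank}\bar G^{(\omega)}$, and let $w$ be the weight matrix of $\mathcal G+\mathcal Z$. For all choices of hook sets $H_\omega$ of $\bar G^{(\omega)}$,*
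$$\sum_\omega h(s_\omega)\le\sum_\omega w(H_\omega).\tag{6}$$
*The inequality is strict if $\mathcal Z=0$ and all $s_\omega\le1$. Moreover, some Fourier slice $M$ of $\mathcal G$, of rank $s\ge1$, satisfies*
$$w(H)\ge h(s)\quad\text{for every hook set }H\text{ of }M.\tag{7}$$

**Proof.** Let $Y$ be a type of nonzero tensors. Let $\Gamma$ be the set of pairs $(\mathcal L,\mathcal G)\in\mathbb V\times Y$ such that all $\bar L^{(\omega)}$ have rank $r$ and $\mathcal L-\mathcal G\in\mathbb V$. Applying Lemma 2 to each Fourier slice gives
$$\dim\Gamma\le\dim Y+\dim\mathbb V-\sum_\omega h(s_\omega).$$
If $\dim Y<\sum_\omega h(s_\omega)$, the projection of $\Gamma$ to $\mathbb V$ lies in a proper subvariety. Excluding these finitely many subvarieties and using Lemma 3 proves (6).

Suppose that $\mathcal Z=0$ and all $s_\omega\le1$. Every minor of order $r+1$ of $\bar L^{(\omega)}-t\bar G^{(\omega)}$ is affine in $t$ and vanishes at $t=0,1$. Thus $(\mathcal L,\mathcal G)\in\Gamma$ implies $(\mathcal L,t\mathcal G)\in\Gamma$ for all $t\ne0$. The projection then has dimension at most $\dim\Gamma-1$. We may therefore also exclude such types with $\dim Y=\sum_\omega h(s_\omega)$, which gives strictness.

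Finally, choose each $H_\omega$ of minimum weight. Zero slices contribute nothing to either side of (6), so (7) holds for some nonzero slice. $\square$

**Proof of Theorem 1.** Take $\mathcal Z=0$. Suppose that $0<\|\mathcal G\|_0\le kn_3$, and let $p$ be the number of nonzero Fourier slices of $\mathcal G$. The right side of (6) is at most $pk$, and the left side is at least $pk$. By (4), all $s_\omega\le1$. But then (6) is strict, a contradiction.

For the reverse bound, assume by symmetry that $n=n_1$. The lateral slices $\mathcal L(:,1{:}r,:)*v$, with $v\in\mathbb R^{r\times1\times n_3}$, form a space of dimension $rn_3$. Some nonzero member vanishes at $rn_3-1$ prescribed positions. Adding a multiple of it to one lateral slice of $\mathcal L$ keeps the tubal rank at most $r$ and changes at most $kn_3+1$ entries. This proves (3).

The low-rank parts of two feasible decompositions of $\mathcal X$ differ in at most $2q$ entries, which gives uniqueness for $2q\le kn_3$. If $2q>kn_3$, take the tensor $\mathcal L'$ just constructed, with $\|\mathcal L'-\mathcal L\|_\infty\le c$. Split the support of the difference into sets $E_1,E_2$ of size at most $q$, and put
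$$\mathcal S=(\mathcal L'-\mathcal L)|_{E_1},\qquad\mathcal S'=(\mathcal L-\mathcal L')|_{E_2}.\tag{8}$$
Then $\mathcal S,\mathcal S'\in\mathcal D$ and $\mathcal L+\mathcal S=\mathcal L'+\mathcal S'$. $\square$

### 3.2. Errors bounded in each slice and the sharp threshold

The example in Theorem 1 puts all errors in one slice. Many more errors can be corrected when each slice has its own budget. Define
$$\theta=\min\Big\{\frac k2,\frac{k^2}{n}\Big\},\qquad \alpha^*=\frac{\theta}{2n}=\min\Big\{\frac{1-\varrho}{4},\frac{(1-\varrho)^2}{2}\Big\}.$$

**Theorem 2.** *Let $n_1=n_2=n$, $1\le r<n$ and $n_3\ge1$.*

*(i) If $\alpha<\alpha^*-\frac1{4n}$, then for generic $\mathcal L$, the pair $(\mathcal L,\mathcal S)$ is $\alpha$-identifiable for every $\alpha$-sparse $\mathcal S$.*

*(ii) If $\alpha\ge\alpha^*+\frac1n$, then for generic $\mathcal L$ and every $c>0$, there are $\mathcal L'\in\mathcal C\setminus\{\mathcal L\}$ and $\alpha$-sparse $\mathcal S,\mathcal S'$ with*
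$$\mathcal L+\mathcal S=\mathcal L'+\mathcal S',\qquad\|\mathcal S'\|_0\le\|\mathcal S\|_0,\qquad\|\mathcal S\|_\infty,\|\mathcal S'\|_\infty\le c.$$

*(iii) If $\alpha<2\alpha^*-\frac1{2n}$, then for each fixed $\alpha$-sparse $\mathcal S$, the pair $(\mathcal L,\mathcal S)$ is $\alpha$-identifiable for generic $\mathcal L$. If $\alpha\ge2\alpha^*+\frac1n$, there is a fixed $\alpha$-sparse $\mathcal S$ for which identifiability fails for generic $\mathcal L$.*

**Remark 1.** The proof also gives a completion theorem. A generic $\mathcal L$ is determined within $\mathcal C$ by any set of entries that contains more than
$$\Big(\max\Big\{\frac{n+r}{2},\ 2r-\frac{r^2}{n}\Big\}+\frac12\Big)n_3$$
entries of every horizontal and lateral slice. This is (10) below with $\mathcal Z=0$. For $n_3=1$, it establishes, up to an additive constant, the matrix completion analogue of the threshold conjectured in [10], with global uniqueness.

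We need two further lemmas. The first finds a light hook set, and the second supplies the examples.

**Lemma 4.** *Let $M\in\mathbb C^{n\times n}$ have rank $s$. Let $w\in[0,1]^{n\times n}$ have all row and column sums at most $\Delta$. Then some hook set $H$ of $M$ satisfies*
$$w(H)\le\Big(\Delta+\frac12\Big)s\Big(2-\frac sn\Big).$$

**Proof.** Give the rows and columns independent uniform arrival times $x_i,y_j\in[0,1]$, and order them by arrival. By adding multiples of earlier rows and columns to later ones, we can reduce $M$ to a matrix with $s$ nonzero entries, in distinct rows and columns. Call their positions *pivots*, and denote this set by $\Pi$.

These operations preserve the ranks of leading submatrices, so each such rank equals the number of pivots in the submatrix. Therefore $(i,j)\in H$ exactly when $(i,j)$ is a pivot, or follows a pivot in its row, or follows a pivot in its column.

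Let $t_i$ be the arrival time of the column containing the pivot of row $i$, with $t_i=1$ if there is none. This is the first time at which row $i$, restricted to the columns that have arrived, leaves the span of the earlier rows. Define $t'_j$ symmetrically for column $j$.

Fix $(i,j)$ and condition on all times except $y_j$. Let $u\le v$ be the values of $t_i$ for $y_j=0$ and $y_j=1$, respectively. Then $t_i$ is the median of $u,y_j,v$. Up to null events, $(i,j)$ is a pivot when $u<y_j<v$, and it follows the pivot of row $i$ when $y_j>v$. Integrating over $y_j$ gives
$$\mathbb E\,t_i=v-\frac{v^2-u^2}{2},\qquad\mathbb E\big[y_j\mathbf 1_{(i,j)\in\Pi}\big]=\frac{v^2-u^2}{2}.$$
The conditional probability of following the pivot of row $i$ is thus
$$1-v=\mathbb E(1-t_i)-\mathbb E\big[y_j\mathbf 1_{(i,j)\in\Pi}\big].$$
Removing the conditioning and arguing in the same way for column $j$, we obtain
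$$\mathbb P\big((i,j)\in H\big)\le\mathbb E(1-t_i)+\mathbb E(1-t'_j)+\mathbb E\big[(1-x_i-y_j)\mathbf 1_{(i,j)\in\Pi}\big].\tag{9}$$

Put $T=\sum_{(i,j)\in\Pi}(2-x_i-y_j)$. Then
$$\sum_i(1-t_i)+\sum_j(1-t'_j)=T,\qquad w_{ij}(1-x_i-y_j)\le\tfrac12(2-x_i-y_j).$$
Multiplying (9) by $w_{ij}$ and summing gives $\mathbb E\,w(H)\le(\Delta+\frac12)\mathbb E\,T$.

The pivots occupy distinct rows and distinct columns, and the $l$-th smallest of $n$ uniform times has mean $l/(n+1)$. Hence
$$\mathbb E\,T\le2s-\frac{s(s+1)}{n+1}\le s\Big(2-\frac sn\Big).$$
Some pair of orders does at least as well as the average. $\square$

**Lemma 5.** *Let $n_1=n_2=n$. There is a set $E$ of positions, with at most $(\theta+1)n_3$ in each horizontal and lateral slice, that has the following property. For generic $\mathcal L$, there are tensors $\mathcal L'\in\mathcal C\setminus\{\mathcal L\}$ arbitrarily close to $\mathcal L$ that agree with it outside $E$.*

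**Proof.** *Case $\theta=k/2$.* Factor the real matrix $\bar L^{(0)}$ as $UV^T$, with $U,V\in\mathbb R^{n\times r}$. Choose nonzero $u,v\in\mathbb R^r$ such that $Uu$ and $Vv$ vanish in their first $r-1$ coordinates. Their other coordinates are nonzero, because all $r\times r$ minors of $U$ and $V$ are nonzero. Split these other $k+1$ indices into nonempty sets $N_1,N_2$ of size at most $k/2+1$.

For small $t\ne0$, put
$$g=I+tuv^T,\qquad g^{-1}=I-\frac{t}{1+tv^Tu}uv^T.$$
Multiply the rows of $U$ indexed by $N_2$ on the right by $g$. Multiply the columns of $V^T$ indexed by $N_2$ on the left by $g^{-1}$. The new product has rank at most $r$, and it differs from $UV^T$ exactly on
$$B=(N_1\times N_2)\cup(N_2\times N_1).$$
Take it as the zero-frequency slice of $\mathcal L'$, and keep the other Fourier slices of $\mathcal L$. Then $\mathcal L'$ is real, and $E=B\times\mathbb Z_{n_3}$ has the required property.

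*Case $\theta=k^2/n$.* Let $d=\lfloor k^2n_3/n\rfloor+1\le nn_3$. The cyclic diagonals of the frontal slices partition all positions into $nn_3$ sets, each meeting every horizontal and lateral slice once. Let $E$ be the union of $d$ of them, and note that $d\le(\theta+1)n_3$. The tangent space of $\mathcal C$ has codimension $k^2n_3<nd=|E|$. It therefore contains a nonzero tensor supported in $E$, and Lemma 1 applies. $\square$

**Proof of Theorem 2.** We first check that
$$\theta s(2-s/n)\le h(s)\qquad(1\le s\le n).$$
If $s\ge2k$, the left side is at most $\theta n\le k^2$, and (5) applies. Otherwise, by (5), it suffices to prove $\theta(2-s/n)\le k-s/4$ on the interval $[0,\min(n,2k)]$. Both sides are affine in $s$, so we check the endpoints.

- At $s=0$, we have $2\theta\le k$.
- At $s=n\le2k$, we have $\theta\le k/2\le k-n/4$.
- At $s=2k\le n$, the left side is at most $2k\cdot\frac kn(1-\frac kn)\le k/2$.

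Combining this inequality with (7) and Lemma 4 gives the main estimate. For fixed $\mathcal Z$, generic $\mathcal L$ and every $\mathcal L'\in\mathcal C\setminus\{\mathcal L\}$, the weight matrix $w$ of $\mathcal L-\mathcal L'+\mathcal Z$ satisfies
$$\max\Big\{\max_i\sum_jw_{ij},\ \max_j\sum_iw_{ij}\Big\}\ge\theta-\frac12.\tag{10}$$

(i) A second decomposition would make $\mathcal L-\mathcal L'=\mathcal S'-\mathcal S$ a nonzero $2\alpha$-sparse tensor. With $\mathcal Z=0$, (10) gives $2\alpha n\ge\theta-\frac12$, contrary to the assumption.

(ii) Take $\mathcal L'$ from Lemma 5 with $\|\mathcal L'-\mathcal L\|_\infty\le c$. Regard each position $(i,j,l)$ where the tensors differ as an edge from $i$ to $j$. This gives a bipartite multigraph of maximum degree $d\le(\theta+1)n_3$. By König's edge coloring theorem, it is a disjoint union of $d$ matchings. Group them into two sets $E_1,E_2$, each of maximum degree at most
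$$\lceil d/2\rceil\le\tfrac12(\theta+2)n_3=\Big(\alpha^*+\frac1n\Big)nn_3.$$
Name the sets so that $|E_1|\ge|E_2|$, and define $\mathcal S,\mathcal S'$ by (8).

(iii) Take $\mathcal Z=\mathcal S$. In a second decomposition, $\mathcal L-\mathcal L'+\mathcal Z=\mathcal S'$ is $\alpha$-sparse. Then (10) gives $\alpha n\ge\theta-\frac12$, which proves the first claim. For the second, let $\mathcal S$ have support $E$ from Lemma 5. Both $\mathcal S$ and $\mathcal S+\mathcal L-\mathcal L'$ are supported in $E$, so they are $(2\alpha^*+\frac1n)$-sparse. $\square$

### 3.3. CTSD and its recovery analysis

Theorem 2(i) does not yet apply to (1). The model limits only the total number of errors, so a competing decomposition may concentrate its errors in a few slices. For small $r/n$, this freedom costs little.

**Theorem 3.** *Let $n_1=n_2=n$, $\varrho<2/3$ and*
$$\alpha<\frac14\Big(1-\frac{3\varrho}{2}\Big)^2.$$
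*For generic $\mathcal L$, the following holds for every $\alpha$-sparse $\mathcal S$. Take $q=\|\mathcal S\|_0$ and $\|\mathcal S\|_\infty\le c<\infty$. There is a constant $C=C(\mathcal L,\mathcal S,c)$ such that, for every $\mathcal N$, every global minimizer $(\hat{\mathcal L},\hat{\mathcal S})$ of (1) with $\mathcal X=\mathcal L+\mathcal S+\mathcal N$ satisfies*
$$\|\hat{\mathcal L}-\mathcal L\|_F\le C\|\mathcal N\|_F.$$
*In particular, recovery is exact when $\mathcal N=0$.*

**Remark 2.** By Theorem 2(ii), the conclusion fails for $\alpha\ge\alpha^*+1/n$. The threshold of CTSD therefore tends to $1/4$ as $r/n\to0$, uniformly in $n_3$.

For the proof, we show that a difference which cannot be covered by a few slices must have a large support.

**Lemma 6.** *For generic $\mathcal L$ with $n_1,n_2\ge r$, every nonzero $x\in\mathbb C^{n_1\times1\times n_3}$ with $\bar x^{(\omega)}\in\operatorname{range}\bar L^{(\omega)}$ for all $\omega$ satisfies $\|x\|_0\ge k_1n_3$.*

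**Proof.** Let $Y$ be the type of $x$ for $\mathcal Z=0$, and let $p\ge1$ be its number of nonzero Fourier slices. Lemma 3 gives $\dim Y\le p\|x\|_0/n_3$. Requiring a prescribed nonzero vector to lie in the range of a rank-$r$ matrix is a condition of codimension $k_1$. As in Proposition 1, a type that occurs for generic $\mathcal L$ must satisfy $\dim Y\ge pk_1$. $\square$

**Lemma 7.** *Let $n_1=n_2=n$, let $\mathcal L$ be generic, and let $\mathcal L'\in\mathcal C\setminus\{\mathcal L\}$. Put $W=\|\mathcal L-\mathcal L'\|_0/n_3$. Let $\tau$ be the least number of horizontal and lateral slices that cover the support of $\mathcal L-\mathcal L'$.*

*(a) If $\tau\le k$, then $W\ge\tau k/2$.*

*(b) If $\tau\ge k$, then $W\ge\frac12(k-r/2)_+^2$.*

**Proof.** Let $w$ be the weight matrix of $\mathcal L-\mathcal L'$.

(a) Take a minimum cover with $c_1$ rows and $c_2$ columns. Let $I$ and $J$ be the uncovered rows and columns, so that $|I|,|J|\ge r$. The two tensors agree on $I\times J$, and every Fourier slice of this common block has rank $r$.

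Let $j$ be a column of the cover. By minimality, $x=(\mathcal L-\mathcal L')(I,j,:)$ is nonzero. Since both tensors have tubal rank at most $r$, each $\bar x^{(\omega)}$ lies in the range of the corresponding slice of the common block. Lemma 6 gives $\sum_{i\in I}w_{ij}\ge k-c_1$. Symmetrically, each row of the cover has weight at least $k-c_2$ on $J$. Therefore
$$W\ge c_2(k-c_1)+c_1(k-c_2)\ge\tau k-\tau^2/2\ge\tau k/2.$$

(b) We use induction on $n$ with $r$ fixed. Put $\ell=k-r/2$. The claim is trivial if $\ell\le0$, and it follows from (a) if $\tau=k$. Suppose that $\ell>0$ and $\tau\ge k+1$.

Take $M$ from (7) with $\mathcal Z=0$. Its rank $s$ is at most $2r$. Order its rows and columns so that the leading $s\times s$ block is invertible. The hook set then lies in the first $s$ rows and the first $s$ columns. By (5) and (7), for some $l\le s$, the union of the $l$-th row and the $l$-th column has weight at least
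$$h(s)/s\ge k-s/4\ge\ell.$$
Delete this row and this column. The remaining subtensor of $\mathcal L$ is generic, and the remaining difference needs at least $\tau-2\ge k-1$ covering slices. By induction,
$$W\ge\ell+\tfrac12(\ell-1)_+^2\ge\tfrac12\ell^2.\qquad\square$$

**Proof of Theorem 3.** We first prove uniqueness, without using the amplitude bound. Suppose that $\mathcal L+\mathcal S=\mathcal L'+\mathcal S'$, with $\mathcal L'\in\mathcal C\setminus\{\mathcal L\}$ and $\|\mathcal S'\|_0\le\|\mathcal S\|_0$. Let $D$ be the support of $\mathcal L-\mathcal L'$.

Outside $D$, the two sparse tensors agree. At each position of $D$, at least one of them is nonzero. Hence $\mathcal S$ is nonzero on at least half of $D$. Each of the $\tau\le n$ covering slices contains at most $\alpha nn_3$ nonzero entries of $\mathcal S$, so
$$W\le2\alpha n\tau.$$
If $\tau\le k$, Lemma 7(a) gives $\alpha\ge(1-\varrho)/4$. If $\tau\ge k$, Lemma 7(b) gives $\alpha\ge(1-3\varrho/2)^2/4$. Both contradict the assumption.

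Next, suppose that no constant $C$ works. Then there are $\mathcal N_t\ne0$ and minimizers $(\hat{\mathcal L}_t,\hat{\mathcal S}_t)$ with $\|\hat{\mathcal L}_t-\mathcal L\|_F/\|\mathcal N_t\|_F\to\infty$. Since $(\mathcal L,\mathcal S)$ is feasible,
$$\|\hat{\mathcal L}_t+\hat{\mathcal S}_t-\mathcal L-\mathcal S\|_F\le2\|\mathcal N_t\|_F.\tag{11}$$
Thus $\|\hat{\mathcal L}_t-\mathcal L\|_F\le2\|\mathcal N_t\|_F+2c\sqrt q$. It follows that $\mathcal N_t\to0$ and that the minimizers are bounded. By (11) and uniqueness, they converge to $(\mathcal L,\mathcal S)$.

Because $\|\hat{\mathcal S}_t\|_0\le\|\mathcal S\|_0$, the supports of $\hat{\mathcal S}_t$ and $\mathcal S$ eventually coincide. By (11), any limit point of $(\hat{\mathcal L}_t-\mathcal L)/\|\hat{\mathcal L}_t-\mathcal L\|_F$ is then a unit tangent vector supported in $\operatorname{supp}\mathcal S$. Lemma 1 gives $\mathcal L'\in\mathcal C\setminus\{\mathcal L\}$ with $\|\mathcal S+\mathcal L-\mathcal L'\|_0\le q$, which contradicts uniqueness. $\square$

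## 4. Discussion

**Rectangular images.** The limiting identifiability threshold $1/4$ for $r=o(n)$ does not depend on the aspect ratio.

**Corollary 1.** *Let $n_1,n_2>r$ be arbitrary, and let $\mathcal L$ be generic. If $\alpha<\alpha^*-2\sqrt{(\ln n)/n}$, then $(\mathcal L,\mathcal S)$ is $\alpha$-identifiable for every $\alpha$-sparse $\mathcal S$. If $\alpha\ge\frac14+\frac1n$, this fails for some $\alpha$-sparse $\mathcal S$.*

**Proof.** Assume that $n_1\ge n_2=n$. A second decomposition gives a nonzero $2\alpha$-sparse difference $\mathcal L-\mathcal L'$. Select $n$ rows of its weight matrix uniformly without replacement. By Hoeffding's inequality [15], a sum of $n$ sampled values in $[0,1]$ exceeds its mean by more than $z$ with probability at most $e^{-2z^2/n}$. Hence some selection has all column sums at most $2\alpha n+\sqrt{n\ln n}$. Exchanging one row if necessary, we obtain a square subtensor with a nonzero difference whose row and column weights are at most
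$$2\alpha n+\sqrt{n\ln n}+1<\theta-\tfrac12.$$
This contradicts (10).

For the second claim, use the first construction of Lemma 5, splitting the $k_1+1$ rows and the $k_2+1$ columns as evenly as possible. Divide the tubes of each changed block between $E_1$ and $E_2$ in a checkerboard pattern. Each set has at most $(n_2+3)/4$ tubes per row and $(n_1+3)/4$ per column, so (8) gives two $\alpha$-sparse decompositions. $\square$

**The size of the bounds.** Table 1 evaluates the theorems at the sizes and ranks of the two square data sets in [1], with tubes along the spectral mode. The entries are values of the formulas for generic tensors, not measurements on the images.

**Table 1.** Bounds for adversarial errors. Percentages are fractions of each slice.

| Size | $r$ | Largest $q$ (Thm. 1) | CTSD succeeds up to (Thm. 3) | Identifiable up to (Thm. 2(i)) | No method is guaranteed from (Thm. 2(ii)) |
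|---|---|---|---|---|---|
| $256\times256\times191$ | 5 | 23,970 | 23.55% | 24.41% | 24.91% |
| $304\times304\times210$ | 3 | 31,605 | 24.26% | 24.67% | 25.09% |

The noise levels 10% and 20% tested in [1] lie below the adversarial threshold, while 30% lies above it. Success at 30% with random impulses therefore cannot be extended to a guarantee against arbitrary errors at that level per slice.

## 5. Conclusion

We determined the exact number of arbitrarily placed errors that a generic tensor of tubal rank $r\le n-2$ can tolerate. For square images, we also determined the tolerable fraction per slice to within $1/n$, for every rank and tube length. With the true error count and a valid amplitude bound, the global minimizers of CTSD attain the limiting value $1/4$ when $r=o(n)$.

Two questions are not settled here. One is whether CTSD attains $\alpha^*$ when $r$ is proportional to $n$. The other is how close an efficient algorithm can come to the threshold.
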